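# The Null Distribution of Tail-adaptive Change Point Tests for High-dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qi, Zhang and Liu (2022) test for a change point in a high-dimensional linear model using the $(s_0,2)$-norm of score CUSUM processes, combined over a family of loss functions. Their test is meant for errors with unknown tails, yet its critical values are simulated without reference to the errors. We ask what the null distribution is and which features of the errors it retains. We first find the limit law of the Gaussian reference statistic for every $1\le s_0\le p$. It is Gumbel if $s_0\ll\log^2p$, normal if $s_0\gg\log^2p$, and in between it is the maximum of a stationary Gaussian process minus a parabola. For Gaussian designs, we then show that heavy tails multiply this statistic by an explicit random factor. This gives, for every $s_0$, the dimension at which the size moves from its nominal value to one. Finally, the combined test has the correct size for finitely many losses. For a continuum of losses, its limiting size is an explicit function of the error distribution.

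## 1 Introduction

Tests for structural change in high dimensions are usually calibrated by simulation, because their null distributions are unknown. The supporting theory gives sufficient conditions for the simulation to work. It rarely identifies the distribution being simulated or the point at which the calibration fails.

Consider independent observations
$$Y_i=X_i^\top\beta_i+\epsilon_i,\qquad X_i\in\mathbb R^p,\quad i=1,\dots,n,$$
and the hypothesis $H_0:\beta_1=\dots=\beta_n$. Liu, Qi, Zhang and Liu (2022), henceforth LQZL, mix the least squares and quantile scores with a weight $\alpha\in[0,1]$. They aggregate the $s_0$ largest coordinates of the score CUSUM, maximize over time, and take the smallest $p$-value over a finite set of weights. Their bootstrap replaces the errors by standard normal variables.

Their theory requires four moments when $\alpha>0$, and $s_0^3\log(pn)=O(n^{\xi})$ for some $\xi<1/7$. In their simulations the size is close to 5% under $t_3$ errors, while the least squares test has size between 0.22 and 0.50 under Cauchy errors. Moreover, the correlation between the tests for two weights depends on the error law, and the bootstrap always uses its normal value. This suggests the following question.

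*What is the null distribution of these statistics, and how does it depend on the errors?*

### 1.1 Contribution

First, we classify the limit laws of the Gaussian reference statistic for all $1\le s_0\le p$ and all correlation matrices with bounded spectrum (Theorem 3.1). At a fixed time, the statistic is asymptotically normal as soon as $s_0\to\infty$. Maximizing over time delays normality until $s_0\gg\log^2p$. In particular, the choice $s_0=\lfloor\log p\rfloor$ recommended by LQZL has a Gumbel limit.

Second, for Gaussian designs the studentized statistic is approximately $\sqrt{1+D^2}$ times the reference statistic, where $D$ is the relative difference between the sums of squared scores in the two halves of the sample (Theorem 3.2). For errors with tail index $\nu\in(2,4)$, the size tends to the nominal level or to one according as an explicit quantity $\kappa(p,s_0)$ is of smaller or larger order than $n^{2-4/\nu}$. For $\nu<2$, the size tends to one however slowly $p$ grows.

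Third, tests with different weights are asymptotically independent, so the wrong correlation is harmless for finitely many weights. If all weights in $[0,1]$ are used, a test of nominal level $\gamma$ has limiting size $1-(1-\gamma)^{\theta_F/\theta_\Phi}$, where $\theta_F$ is the angle between the error and its sign (Theorem 3.3).

### 1.2 Related literature

The $(s_0,2)$-norm was introduced for testing by Zhou et al. (2018) and used for change points by Liu et al. (2020), with bootstrap calibration. For $s_0=1$, Gumbel limits are due to Jirak (2015) and Wang and Feng (2023). Horváth and Hušková (2012) treat centered sums over all coordinates. The closest work to Theorem 3.1 is Yan, Zhuang and Feng (2026), who calibrate sums of the largest squared CUSUMs analytically and give extreme value approximations for every fixed $s_0$. Sums of extremes without a time parameter are covered by Csörgő, Haeusler and Mason (1991). To our knowledge, the transition at $\log^2p$, its limit law, and the Gumbel limit for diverging $s_0$ are new.

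Chernozhukov et al. (2022) give sufficient conditions for Gaussian approximation under polynomial moments. Kock and Preinerstorfer (2024) find a moment-dependent transition at polynomial dimension. Our setting differs because a single heavy-tailed variable multiplies all coordinates. Cho and Li (2026) handle heavy tails in regression change point problems by truncation and permutation.

Our proofs use the comparison method of Berman (1964), the local limit of Brown and Resnick (1977), blocking (Leadbetter et al., 1983), the rotation argument in Pisier (1986), and cube root peeling (Kim and Pollard, 1990). The role of arc length in simultaneous testing goes back to Hotelling (1939).

Section 2 defines the statistics, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary sections.

**Notations.** We write $\|v\|=(\sum_{j\le s_0}v_{(j)}^2)^{1/2}$, where $|v_{(1)}|\ge|v_{(2)}|\ge\cdots$. The variable $\zeta$ is standard normal, with distribution function $\Phi$. Constants $c,C>0$ do not depend on $n$, $p$ or $s_0$. Limits are taken as $n,p\to\infty$.

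## 2 Methodology

### 2.1 The individual testing statistics

As LQZL recommend, we use the median as the only quantile. Under $H_0$, the score at the true parameters is, up to sign, $X_i\xi_i$ with
$$\xi_i=\alpha\epsilon_i+\tfrac{1-\alpha}2\operatorname{sgn}(\epsilon_i-\operatorname{med}\epsilon).$$
Let $w_i=\xi_i/(\sum_j\xi_j^2)^{1/2}$ and fix $q_0\in(0,1/2)$. We study
$$T_\alpha=\max_{q_0\le t\le1-q_0}\Big\|\sum_{i\le nt}w_iX_i-\frac{\lfloor nt\rfloor}n\sum_{i\le n}w_iX_i\Big\|.$$
This is the noise-based CUSUM to which LQZL reduce their statistic, studentized with the full sample. Remark 3.1 treats fitted residuals.

### 2.2 Gaussian calibration

Let $B$ be a Brownian bridge in $\mathbb R^p$ with covariance $(t\wedge t'-tt')\Sigma$, where $\Sigma=\operatorname{Cov}(X_1)$. The reference statistic is
$$T^G=\max_{q_0\le t\le1-q_0}\|B(t)\|.$$
Its law is the target of the bootstrap for every $\alpha$. To separate the effect of the errors from that of estimating this law, we use its exact upper $\gamma$-quantile $c_\gamma$. The *size* of the individual test is $P(T_\alpha>c_\gamma)$.

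### 2.3 The tail-adaptive test

Suppose the error law $F$ has mean zero and variance $\sigma^2$. Let $\theta_F(\alpha)$ be the angle in $L^2(F)$ between the scores with weights $0$ and $\alpha$. It increases continuously from $0$ to
$$\theta_F=\arccos\big(E|\epsilon-\operatorname{med}\epsilon|/\sigma\big).$$
For an independent copy $B'$ of $B$ and a set $J\subset[0,\pi/2]$, put
$$M(J)=\max_{\theta\in J}\ \max_{q_0\le t\le1-q_0}\|B(t)\cos\theta+B'(t)\sin\theta\|.$$

All weights have the same reference law, so the smallest $p$-value over $\mathcal A\subset[0,1]$ corresponds to $\max_{\alpha\in\mathcal A}T_\alpha$. The tail-adaptive test rejects when this maximum exceeds the upper $\gamma$-quantile of $M(\theta_\Phi(\mathcal A))$, which is the target of the normal-error bootstrap. Note that $\theta_\Phi=\arccos\sqrt{2/\pi}$.

## 3 Theoretical results

### 3.1 Basic assumptions

**Assumption A (Covariance).** $\Sigma$ has unit diagonal and eigenvalues in $[c_0,1/c_0]$ for a constant $c_0>0$.

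**Assumption B (Data).** The $X_i$ are i.i.d. $N(0,\Sigma)$. The errors are i.i.d. from a fixed continuous law $F$, independently of the design.

Define $\lambda\ge0$ and $\mu>0$ by
$$pP(\zeta^2>\lambda)=s_0,\qquad\mu^2=pE[\zeta^2\mathbf 1\{\zeta^2>\lambda\}],$$
and set
$$\ell=\log\frac{ep}{s_0},\qquad\Lambda=1\vee\frac14\log\frac{\log^2p}{s_0},\qquad\kappa=\ell\sqrt{s_0\min(s_0,\Lambda)}.$$
Then $\kappa\to\infty$ and $\kappa\le s_0\ell\asymp\mu^2$.

### 3.2 Theoretical results of the individual testing statistics

#### 3.2.1 The limit law

**Theorem 3.1.** Suppose Assumption A holds, and let $S=4(T^G)^2$.

(i) If $s_0=o(\log^2p)$, there is $a_p\sim2s_0\log p$, depending only on $p$ and $s_0$, such that
$$P(S\le a_p+b_pz)\to\exp(-e^{-z}),\qquad b_p=1+\sqrt{1+4s_0/\Lambda}.$$

(ii) If $\sqrt{s_0}/\log p\to a\in(0,\infty)$, then
$$\frac{S-\mu^2}{\sqrt{8s_0}}\Rightarrow\sup_{u\in\mathbb R}\Big\{G(u)-\frac{au^2}{\sqrt{32}}\Big\},$$
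where $G$ is a centered stationary Gaussian process with covariance
$$\varrho(u)=\int_{|u|}^\infty\Phi\big(-\sqrt{v/2}\big)\,dv.$$

(iii) If $s_0/\log^2p\to\infty$, then $(S-\mu^2)/b_p\Rightarrow N(0,1)$ for some $b_p\asymp\sqrt{s_0}$.

Thus $1/\kappa$ is the exact order of the relative fluctuations of $T^G$. The theorem concerns $T^G$ alone. It therefore also gives the limit law of any statistic approximated by $T^G$ in Kolmogorov distance, as in the proof of Theorem 3.2 of LQZL.

#### 3.2.2 The effect of the tails

Define
$$N=\Big(\sum_iw_i^4\Big)^{-1},\qquad D=\sum_{i\le n/2}w_i^2-\sum_{i>n/2}w_i^2,\qquad\eta=\frac1N+\frac1\kappa.$$

**Theorem 3.2.** Suppose Assumptions A and B hold, and fix $\alpha\in[0,1]$. Suppose that, in probability,
$$N\to\infty\quad\text{and}\quad\sum_iw_i^2\mathbf 1\{w_i^2>\varepsilon\eta\}\to0\ \text{ for every }\varepsilon>0.\tag{3.1}$$
Then, for any $1\le s_0\le p$, there is a copy of $T^G$ independent of the errors such that
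$$T_\alpha=\big\{\sqrt{1+D^2}+o_P(\eta)\big\}\,T^G.$$
In particular, the size tends to $\gamma$ whenever $\kappa/N\to0$ in probability.

The last statement holds for every $F$. Its condition reduces to $\kappa=o(n)$ if $\alpha=0$ or $E\epsilon^4<\infty$. For heavier tails, we obtain the exact threshold.

**Corollary 3.1.** Suppose Assumptions A and B hold, $\alpha>0$, and $P(|\epsilon|>x)\sim cx^{-\nu}$. Put $r_n=n^{2-4/\nu}$ if $2<\nu<4$, and $r_n=\log^2n$ if $\nu=2$.

(i) For $2\le\nu<4$, the size tends to $\gamma$ if $\kappa/r_n\to0$ and to one if $\kappa/r_n\to\infty$. If $\kappa\asymp r_n$, it equals $P(\sqrt{1+D^2}\,T^G>c_\gamma)+o(1)$ and stays away from both $\gamma$ and one.

(ii) For $0<\nu<2$, the size tends to one.

Under $t_3$ errors, for example, the test with fixed $s_0$ is valid exactly when $\log p=o(n^{2/3})$, and the test with $s_0=p$ exactly when $p=o(n^{4/3})$. Under $t_2$ errors with $\log p\asymp\log n$, the test is valid exactly when $s_0=o(\log^2p)$.

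The direction of the failure depends on the design. LQZL simulate Gaussian covariates, but their theory assumes bounded ones.

**Proposition 3.1.** In Corollary 3.1(ii), replace the Gaussian covariates by i.i.d. centered vectors with uniformly bounded entries. If $s_0\le\sqrt p$, the size tends to zero.

**Remark 3.1.** Let $\alpha=1$, let $\beta$ be $s$-sparse, and put $\bar\sigma^2=n^{-1}\sum_i\epsilon_i^2$. Suppose $|\hat\beta-\beta|_1=O_P(\bar\sigma s\sqrt{\log p/n})$, the usual bound for the square-root Lasso. For $\log(pn)\le n$, Bernstein's inequality bounds all entries of the unnormalized CUSUM of $X_iX_i^\top$ by $O_P(\sqrt{n\log(pn)})$. It also bounds all Euclidean column norms of the design by $O_P(\sqrt n)$.

Replacing errors by residuals therefore changes $T_1/\mu$ by $O_P(s\log(pn)/\sqrt{n\ell})$. Theorem 3.2 and Corollary 3.1 hold for the fitted statistic when this rate is $o(1/\kappa)$. For fixed $s_0$ and $p\ge n$, the requirement is $s^2\log^3p=o(n)$.

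### 3.3 Theoretical results of the tail-adaptive testing statistic

**Theorem 3.3.** Suppose Assumptions A and B hold, $E\epsilon=0$, $E\epsilon^4<\infty$, $s_0\le\log^4p$ and $s_0\ell\le n^{1/7}$.

(i) For a fixed finite $\mathcal A$, the statistics $T_\alpha$, $\alpha\in\mathcal A$, are asymptotically independent, and the size of the tail-adaptive test tends to $\gamma$.

(ii) For $\mathcal A=[0,1]$, its size tends to $1-(1-\gamma)^{\theta_F/\theta_\Phi}$.

The size statement in (i) agrees with Theorem 3.6 of LQZL, whose proof is omitted there. It holds because the calibration is asymptotically Šidák's correction. Part (ii) shows that their restriction on $\mathcal A$ cannot simply be dropped. At $\gamma=0.05$, the limit is $0.041$ for uniform errors and $0.060$ for Laplace errors, and its supremum over $F$ is about $0.117$.

For finite $\mathcal A$, the critical value is at most $c_{\gamma/|\mathcal A|}$. Hence, if $\mathcal A$ contains a positive weight, the tail-adaptive test also has size tending to one in the corresponding cases of Corollary 3.1.

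## 4 Summary

The reference law has three phases, separated at $s_0\asymp\log^2p$. In the regimes of Theorems 3.2 and 3.3, the errors enter an individual test through $D$ and the continuously combined test through $\theta_F$.

The centering $a_p$ in the Gumbel phase is implicit, although it can be obtained by simulating independent coordinates. Theorems 3.2 and 3.3 use Gaussian covariates, full-sample studentization and the exact Gaussian calibration. We do not determine the corresponding thresholds for other designs, or for the split-sample variance estimator of LQZL.

# Supplementary Materials

Throughout, Assumption A holds, $k=s_0$, $d=k\ell$ and $Z\sim N(0,\Sigma)$. The process $W$ is Brownian motion with covariance $\Sigma$. The process $Z_x$, $x\in\mathbb R$, is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|x|}\Sigma$. Note that $\|v\|$ is the maximum of $y^\top v$ over $k$-sparse Euclidean unit vectors $y$.

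## A Useful lemmas

We use the following published results.

**(F1)** If $M$ is the supremum of a bounded separable Gaussian process, then $r\mapsto\Phi^{-1}(P(M\le r))$ is concave (Ehrhard, 1983). If the process is continuous on a compact interval and has positive variance, then $M$ has no atoms (Ylvisaker, 1968).

**(F2)** If $M$ is the supremum of the absolute value of a centered separable Gaussian process with variances in $[c,C]$, then
$$P(|M-z|\le\varepsilon)\le C'\varepsilon\{EM+\sqrt{\log(e/\varepsilon)}\}$$
for all $z$ and $0<\varepsilon\le1$ (Chernozhukov et al., 2015, Theorem 3). In particular, perturbing $M(J)$ by $o_P(d^{-1/2})$ changes its distribution function by $o(1)$, uniformly.

**(F3)** For $f\in C^2$, the total variation distance between $f(Z)$ and the normal law with the same mean and variance is at most
$$C(E|\nabla f|_2^4)^{1/4}(E\|\nabla^2f\|_{\rm op}^4)^{1/4}/\operatorname{Var}f(Z)$$
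(Chatterjee, 2009, Theorem 2.2).

**(F4)** For standard normal variables with correlation $r\in[0,1]$, $|Ef(\zeta)g(\zeta')|\le\|f\|_{L^{1+r}}\|g\|_{L^{1+r}}$ (Nelson, 1973). For independent pairs $(U_j,V_j)$, the maximal correlation of $(U_j)_j$ and $(V_j)_j$ is the largest maximal correlation of a single pair (Witsenhausen, 1975).

**Lemma A.1.** Let $Q=k\lambda+\sum_j(Z_j^2-\lambda)_+$. Then $\|Z\|^2=Q+O_P(1)$, $EQ=\mu^2$ and $\operatorname{Var}Q\asymp k$. In particular, $\|Z\|/\mu\to1$ in probability and $E\|Z\|\sim\mu$. The variable $Q$ is asymptotically normal if $k\ge\log^4p$, or if $\Sigma=I$ and $k\to\infty$.

**Lemma A.2.** (a) For all $h,y>0$,
$$P\Big(\sup_{|x|\le h}\big|\|Z_x\|-\|Z_0\|\big|>y\sqrt h\Big)\le Ce^{-cy^2}.$$

(b) On $[0,1]$, $\sup_{|u-u'|\le h}\|W(u)-W(u')\|=O_P(\sqrt{h\{d+\log(1/h)\}})$ for $h\le1$.

(c) Uniformly in $u,t\in[0,1]$, $\|W(u)-tW(1)\|/\mu=\sqrt{u-2ut+t^2}+o_P(1)$.

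**Lemma A.3.** Let $k\le\log^4p$, and let $J_1,\dots,J_r$ be fixed disjoint closed intervals in $[0,\pi/2]$, possibly single points. Uniformly in $z_1,\dots,z_r$,
$$P\{M(J_a)\le z_a\text{ for all }a\}=\prod_aP_{\Sigma=I}\{M(J_a)\le z_a\}+o(1).$$

**Lemma A.4.** Let $(U_i)$ be a finite family of integrable random vectors, let $V_1\sim N(0,v\Sigma)$ with $v\ge1/8$, and let $V_2\sim N(0,\Sigma)$. Suppose these three are independent. If $|\delta_i|\le\varepsilon$ are constants, then
$$E\Big|\max_i\|U_i+V_1+\delta_iV_2\|-\max_i\|U_i+V_1\|\Big|\le C(\varepsilon^2\mu+\varepsilon).$$

**Lemma A.5.** Arrange $n$ positive numbers with sum one in uniformly random order. Suppose those exceeding $g$ have total mass $\omega\le1/8$. For every $u\in[1/4,3/4]$, the probability that no partial sum lies in $[u,u+g]$ is at most $16\omega$.

## B Proof of main results

### B.1 Proof of Theorem 3.1

The substitution $t=(1+\tanh x)/2$ gives
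$$2T^G=\max_{|x|\le x_0}\|Z_x\|/\cosh x,$$
where $x_0$ depends only on $q_0$. With probability tending to one, $\|Z_0\|\ge\mu/2$, and then
$$\|Z_x\|/\cosh x-\|Z_0\|\le\big|\|Z_x\|-\|Z_0\|\big|-c\mu x^2.$$
By Lemma A.2(a), the right side is nonnegative somewhere on the shell $2^j\le\mu^{2/3}|x|\le2^{j+1}$ with probability at most $Ce^{-c8^j}$. Hence the maximizer $\hat x$ satisfies
$$\hat x=O_P(\mu^{-2/3}),\qquad S=\|Z_0\|^2+O_P(\mu^{2/3}).\tag{B.1}$$
Whenever $k\le\log^4p$, Lemma A.3 allows us to take $\Sigma=I$.

#### B.1.1 The normal and critical phases

In case (iii), $\mu^{2/3}\asymp(k\ell)^{1/3}=o(\sqrt k)$. The result follows from (B.1) and Lemma A.1.

In case (ii), $\lambda\sim2\log p$ and $\mu^2\sim k\lambda$. Put $G_p(u)=(\|Z_{u/\lambda}\|^2-\mu^2)/\sqrt{8k}$. Conditionally on $Z_{0,j}^2>\lambda$,
$$\tfrac12\big(Z_{0,j}^2-\lambda,\ Z_{u/\lambda,j}^2-\lambda\big)\Rightarrow\big(\mathsf e,\ \mathsf e-|u|+\sqrt{2|u|}\,\zeta\big),$$
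with bounded moments of every order, where $\mathsf e$ is standard exponential and independent of $\zeta$. Lemma A.1 and Lyapunov's theorem give Gaussian finite-dimensional limits for $G_p$, with covariance
$$\varrho(u)=\tfrac12E\big[\mathsf e\,(\mathsf e-|u|+\sqrt{2|u|}\,\zeta)_+\big].$$
The generator $\partial^2-\partial$ is symmetric for the measure $e^{-y}dy$. Integration by parts therefore gives, for $u>0$,
$$\varrho'(u)=-\tfrac12P(\mathsf e-u+\sqrt{2u}\,\zeta>0)=-\Phi(-\sqrt{u/2}).$$
Together with $\varrho(0)=1$, this is the stated covariance.

Lemma A.2(a) makes $G_p$ tight on compact sets. Also $\lambda\hat x=O_P(1)$ by (B.1), and
$$\mu^2\{1-\cosh^{-2}(u/\lambda)\}/\sqrt{8k}\to au^2/\sqrt{32}.$$
This proves (ii). The limiting supremum is attained almost surely, so it has no atoms by (F1).

#### B.1.2 The Gumbel phase

Now $\Sigma=I$, $\Lambda\to\infty$ and $\lambda^2/k\asymp e^{4\Lambda}$. Passing to subsequences, assume that $k/\Lambda$ converges in $[0,\infty]$. Put $R(u)=\|Z_{u/\lambda}\|^2$, $m=k(\lambda+2)$ and
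$$\psi(y)=2\min_{0<\beta<1}\{y/\beta-k\log(1-\beta)\}.$$
Then $\psi'(y)=1+\sqrt{1+4k/y}$. Thus $\psi'(\Lambda)=b_p$ and $\psi(\Lambda)\asymp b_p\Lambda\gg\sqrt k$.

**Step 1: the tail at a fixed time.** We claim that, for each fixed $t>0$,
$$-\log P\{R(0)>m+\psi(t\Lambda)\}\sim t\Lambda.\tag{B.2}$$
Write $Z_{0,j}^2=h(E_j)$ with $h$ increasing and $E_j$ standard exponential, and let $y_0=\log(p/k)$. Then $h(y_0)=\lambda$, and $h'(y)=2+O(1/y)$ by Mills' ratio. By Chernoff bounds, outside an event of probability $2e^{-\Lambda^2}$,
$$\sum_j(E_j-y_0)_+\le2k+2\Lambda^2,\qquad E_{(k)}\ge y_0-\log(2+8\Lambda^2/k).$$
On this event,
$$R(0)=k\lambda+2\sum_{i\le k}(E_{(i)}-y_0)+O\{(k+\Lambda^2)/\log p\},$$
and the remainder is $o(\sqrt k)$.

By Rényi's representation, $\sum_{i\le k}E_{(i)}$ is distributed as $\sum_{j\le p}\min(1,k/j)E_j$. Its mean is $k(y_0+1)+O(1)$. Comparing sums with integrals shows that its centered log moment generating function is at most $-k\beta\log(1-\beta)$ for $\beta<1$, and is asymptotic to this when $k\to\infty$.

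Chernoff's bound gives the upper probability bound in (B.2). If $k/\Lambda$ has a positive or infinite limit, the Gärtner–Ellis theorem gives the lower bound. If $k/\Lambda\to0$, then $\psi(t\Lambda)\sim2t\Lambda$. The single term $E_1$ then gives the lower bound, since the remaining centered sum is $O_P(\sqrt k)$.

**Step 2: the tail is locally exponential.** Let $L=\Lambda^3$ and
$$q(r)=P\Big\{\max_{0\le u\le L}R(u)>r\Big\}.$$
Divide $[0,L]$ into cells of length $\Lambda^{-3}$. By Lemma A.2(a), outside an event of probability $Ce^{-c\Lambda^3}$, the process $\sqrt R$ oscillates by at most $\lambda^{-1/2}$ on each cell. At levels of order $m$, this changes $R$ by $O(\sqrt k)$. A union bound and (B.2) give
$$-\log q(m+\psi(t\Lambda))\sim t\Lambda.\tag{B.3}$$

By (F1), $g(r)=\Phi^{-1}(1-q(r))$ is concave and increasing in $\sqrt r$, and hence concave in $r$. Moreover, $\psi(t\Lambda)/(b_p\Lambda)$ converges to a smooth function $\sigma(t)$ with $\sigma'>0$ and $\sigma'(1)=1$. By (B.3),
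$$g(m+xb_p\Lambda)/\sqrt{2\Lambda}\to\sqrt{\sigma^{-1}(x)}.$$
When concave functions converge to a smooth limit, their one-sided derivatives converge locally uniformly. Since $-(\log q)'\sim gg'$, we obtain
$$-b_p(\log q)'\big(m+\psi(t\Lambda)\big)\to1/\sigma'(t),\quad\text{uniformly in }t\in[1/2,4].\tag{B.4}$$

**Step 3: mixing.** Set each coordinate of $Z_x$ to zero whenever its absolute value is below $\sqrt{\log p}$. On an $x$-interval of length $1/\lambda$, a given coordinate stays above this level with probability at least $p^{-2/3}$. A binomial bound shows that the truncation leaves the whole path of $R$ unchanged, except with probability $Ce^{-p^{1/4}}$.

A single truncated coordinate path is nonzero with probability $\pi\le p^{-1/3}$. Let $f_1,f_2$ be square integrable functions of this path before and after a gap of $u$-length $\Lambda^2$. Subtract constants so that both vanish at the zero path. The Markov property, (F4) and Hölder's inequality give
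$$|Ef_1f_2|\le\pi^{\tanh(\Lambda^2/(2\lambda))}\|f_1\|_{L^2}\|f_2\|_{L^2},\qquad|Ef_i|\le\sqrt\pi\,\|f_i\|_{L^2}.$$
The maximal correlation is therefore at most $Ce^{-c\Lambda^2}$. By (F4), the same bound holds for all $p$ truncated coordinates together. Hence, for events determined by $R$ on opposite sides of such a gap,
$$|P(A_1\cap A_2)-P(A_1)P(A_2)|\le Ce^{-c\Lambda^2}.\tag{B.5}$$

Let $q_*(r)$ be the analogue of $q(r)$ for an interval of length $\Lambda^2$. A block of length $L$ contains $j=\lfloor\Lambda/2\rfloor$ such intervals, separated by gaps of the same length. Bonferroni's inequality and (B.5) give $q\ge jq_*-j^2(q_*^2+Ce^{-c\Lambda^2})$. By (B.3) and $q_*\le q$, it follows that $q_*\le Cq/\Lambda$ throughout the range of (B.4).

**Step 4: combining the blocks.** Put $U=\lambda\sqrt{b_p/m}$, so that $\log U\sim\Lambda$. Define $a_p$ by
$$\Gamma(1/2)\,(U/L)\,q(a_p)=1.$$
By (B.3), $a_p=m+\psi(\Lambda)+o(b_p\Lambda)\sim2k\log p$.

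Let $r=a_p+b_pz$. The event $S\le r$ says that $R(u)\le r\cosh^2(u/\lambda)$ throughout the time range. By (B.1), $\lambda\hat x=O_P(e^{4\Lambda/3})$, so we may restrict to $|u|\le e^{3\Lambda/2}$. There,
$$r\cosh^2(u/\lambda)=r+(1+o(1))\,b_p(u/U)^2.$$

Divide this range into blocks $[iL,(i+1)L]$. By (B.3), the blocks whose threshold exceeds $m+\psi(3\Lambda)$ have total crossing probability $o(1)$. On each remaining block, the threshold varies by $o(b_p)$. By (B.4), its crossing probability is
$$(1+o(1))\,q(a_p)\exp\{-z-(iL/U)^2\}$$
when $iL/U$ is bounded, and is always at most $Cq(a_p)\exp\{-c(iL/U)^2\}$.

These probabilities form a Riemann sum converging to $e^{-z}$. By Step 3, deleting the last $\Lambda^2$ of each block changes both this sum and the total crossing probability by $o(1)$. There are at most $e^{2\Lambda}$ blocks, so (B.5) lets us treat the shortened blocks as independent. Hence $P(S\le r)\to\exp(-e^{-z})$. ∎

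Every sequence has a subsequence in one of the three phases. We record the consequence:
$$\kappa(T^G/c_\gamma-1)\text{ is tight, and its subsequential limits have no atoms.}\tag{B.6}$$

### B.2 Proof of Theorem 3.2

Since $\kappa\le C\mu^2$, we have $\sqrt\eta\le C\eta\mu$. Thus the bound in Lemma A.4 is $o(\eta\mu)$ whenever $\varepsilon=o(\sqrt\eta)$.

**Step 1: time change and localization.** Put $A_i=\sum_{j\le i}w_j^2$. On an extended probability space, $\sum_{j\le i}w_jX_j=W(A_i)$ with $W$ independent of the errors. Let $V=W(1)$ and $B(u)=W(u)-uV$. The CUSUM at index $i$ is
$$B(A_i)+(A_i-i/n)V.$$

Given their unordered values, the weights are in uniformly random order. The maximal inequality for sampling without replacement gives $\max_i|A_i-i/n|=O_P(N^{-1/2})$. In particular, $D=O_P(N^{-1/2})$.

Let $h\to0$ sufficiently slowly, and put $\mathcal I=\{i:|i/n-1/2|\le h\}$. By Lemma A.2(c), the maximum defining $T_\alpha$ is attained in $\mathcal I$ with probability tending to one. The same maximal inequality gives
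$$\max_{i\in\mathcal I}|A_i-i/n-D/2|=O_P(\sqrt{h/N}+1/n)=o_P(\sqrt\eta).$$

**Step 2: freezing the coefficient of $V$.** Condition on the errors and set $Y(u)=B(u)+DV/2$. The vector $V_0=\{B(1/4)+B(3/4)\}/2$ has covariance $\Sigma/8$ and is independent of $B-V_0$ on $[1/4,3/4]$. Put $V_1=V_0+DV/2$, so that $Y=(B-V_0)+V_1$.

Gaussian regression gives $V=c_1V_1+c_2V_2$, where $|c_1|\le4|D|$, $|c_2|\le1$, and $V_2\sim N(0,\Sigma)$ is independent of $V_1$ and $B-V_0$. In $(A_i-i/n-D/2)V$, the part involving $V_1$ has norm $o_P(\eta\mu)$. Lemma A.4 handles the part involving $V_2$. Therefore
$$T_\alpha=\max_{i\in\mathcal I}\|Y(A_i)\|+o_P(\eta\mu).$$

**Step 3: identifying a rescaled bridge.** Put $H=\sqrt{1+D^2}$ and $v(u)=\frac12+(u-\frac12)/H^2$. The covariance of $Y$ is
$$\big\{H^2/4-|u-u'|/2-(u-\tfrac12)(u'-\tfrac12)\big\}\Sigma.$$
For a new independent $V'\sim N(0,\Sigma)$, the identity
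$$H\tilde B(v(u))=Y(u)+(D/H)(u-\tfrac12)V'$$
therefore defines a Brownian bridge $\tilde B$ on $v([0,1])$, which we extend to $[0,1]$. Its conditional law is the same for all values of the errors, so it is independent of them.

At $u=A_i$ with $i\in\mathcal I$, the coefficient of $V'$ is $o_P(\sqrt\eta)$. Lemma A.4 gives
$$T_\alpha=H\max_{i\in\mathcal I}\|\tilde B(v_i)\|+o_P(\eta\mu),$$
where $v_i=v(A_i)=A_i+o_P(\eta)$ uniformly on $\mathcal I$.

**Step 4: filling the gaps.** Let $T^G$ be computed from $\tilde B$. With probability tending to one, it is attained within $h/2$ of $1/2$ and is at least the preceding discrete maximum.

Fix a level $z=O(\mu)$. Let $\tau$ be the first time in $[1/2-h/2,1/2+h/2]$ at which $\|\tilde B\|\ge z$, if there is one, and let $\tau^+$ be the first $v_i\ge\tau$. The time $\tau$ is independent of the errors, and $\eta$ depends only on their unordered values. Apply Lemma A.5 with $u=\tau+\varepsilon\eta$ and $g=\varepsilon\eta$. By (3.1), $\tau^+-\tau=o_P(\eta)$, and the index of $\tau^+$ lies in $\mathcal I$ with probability tending to one.

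Take a $k$-sparse unit vector $y$ attaining $\|\tilde B(\tau)\|$. Given the errors and the past at time $\tau$, the variable $y^\top\tilde B(\tau^+)$ is normal with mean at least $z(1-\tau^+)/(1-\tau)$ and variance at most $C(\tau^+-\tau)$. Hence
$$\|\tilde B(\tau^+)\|\ge z-o_P(\eta\mu).$$

By (B.6), a bounded number of levels spaced $\varepsilon\mu/\kappa$ apart covers $T^G$ with arbitrarily high probability. Applying the last display at each level, and then letting $\varepsilon\to0$, gives
$$\max_{i\in\mathcal I}\|\tilde B(v_i)\|=T^G+o_P(\eta\mu).$$
Since $T^G/\mu\to1/2$ in probability, the expansion follows.

If $\kappa/N\to0$, the sum in (3.1) is at most $\kappa/(\varepsilon N)$, so (3.1) holds. Then $T_\alpha=\{1+o_P(1/\kappa)\}T^G$, and (B.6) shows that the size tends to $\gamma$. ∎

### B.3 Proofs of Corollary 3.1 and Proposition 3.1

The scores have tail index $\nu$. For $2\le\nu<4$, the sum $\sum_i\xi_i^2$ is asymptotic in probability to a multiple of $n$, or of $n\log n$ if $\nu=2$. By the stable central limit theorem, $N/r_n$ and $r_n/N$ are $O_P(1)$, and $\sqrt{r_n}D$ converges to a nondegenerate symmetric stable law.

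For $\nu>2$, condition (3.1) follows from $E\xi^2<\infty$ and $n\eta\to\infty$. For $\nu=2$, with probability tending to one it involves only terms with $n/\log^2n<\xi_i^2\le n\log n$. Their sum has mean $O(n\log\log n)$, so (3.1) holds again.

Theorem 3.2 now gives
$$\kappa(T_\alpha/c_\gamma-1)=\kappa(T^G/c_\gamma-1)+\kappa D^2/2+o_P(1+\kappa/r_n),$$
with independent leading terms. Part (i) follows from (B.6), because a symmetric stable law has a positive density on $\mathbb R$.

For $\nu<2$, write $A(t)=A_{\lfloor nt\rfloor}$. Lemma A.2(c) gives
$$T_\alpha^2/\mu^2=\max_{|x|\le1/2-q_0}\big[\tfrac14+x^2-x\{2A(\tfrac12+x)-1\}\big]+o_P(1).$$
Here $D\Rightarrow(S_1-S_2)/(S_1+S_2)$ for independent positive stable variables, and this limit has no atom at zero. Also $E|A(1/2+x)-A(1/2)|\le|x|+1/n$ by exchangeability.

Choose a small fixed $|x|$, with sign opposite to that of $D$. With arbitrarily high probability, the bracket exceeds $1/4$ by a fixed positive amount. Since $c_\gamma^2/\mu^2\to1/4$, part (ii) follows.

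For Proposition 3.1, use $T_\alpha\le2\sqrt k\max_{j,l}|\sum_{i\le l}w_iX_{ij}|$. The $r$ largest weights contribute at most $C\sqrt r$ to each sum. Let $\omega_r$ be the sum of squares of the others. By Hoeffding's maximal inequality, they contribute at most $C\sqrt{\omega_r\log p}$ uniformly, with probability tending to one.

For fixed $\varepsilon>0$, the number of $|\xi_i|$ above $\varepsilon n^{1/\nu}$ is $O_P(1)$. The squares of the rest have a sum with mean $O(\varepsilon^{2-\nu}n^{2/\nu})$, while $n^{2/\nu}/\sum_i\xi_i^2=O_P(1)$. Hence $\omega_r\to0$ in probability as $n\to\infty$ and then $r\to\infty$. Thus $T_\alpha=o_P(\sqrt{k\log p})=o_P(\mu)$. ∎

### B.4 Proof of Theorem 3.3

**Step 1: joint Gaussian approximation.** Linearly transform $(\operatorname{sgn}(\epsilon_i-\operatorname{med}\epsilon),\epsilon_i)$ into $y_i\in\mathbb R^2$ with $Ey_iy_i^\top=I$, so that the standardized score is $y_{i1}\cos\theta_F(\alpha)+y_{i2}\sin\theta_F(\alpha)$. Split the sample into $K=\lfloor n^{1/3}\rfloor$ consecutive blocks of nearly equal sizes $n_b$, and put $\Gamma_b=n^{-1}\sum_{i\in b}y_iy_i^\top$.

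Given the errors, the block sums of $n^{-1/2}y_iX_i^\top$ have the form $\Gamma_b^{1/2}\Xi_b$, where the $\Xi_b$ have independent $N(0,\Sigma)$ rows. Couple them with the Brownian increments $\sqrt{n_b/n}\,\Xi_b$. The fourth moment assumption gives
$$\sum_b\|\Gamma_b^{1/2}-\sqrt{n_b/n}\,I\|_{\rm op}^2\le\sum_b\frac n{n_b}\Big\|\Gamma_b-\frac{n_b}nI\Big\|_{\rm op}^2=O_P(K/n),$$
and $\max_b\operatorname{tr}\Gamma_b=O_P(1/K)$.

By Doob's inequality, the coupling error at block ends is $O_P(\sqrt{dK/n})$. By Lemma A.2(b), oscillations within blocks are $O_P(\sqrt{(d+\log n)/K})$. Studentization contributes a relative error $O_P(n^{-1/2})$, uniformly in $\alpha$. All these errors in $T_\alpha$ are $o_P(d^{-1/2})$. By (F2), we may replace $\max_{\mathcal A}T_\alpha$ by $M(\theta_F(\mathcal A))$, and likewise for finite joint distributions.

**Step 2: finitely many weights.** Distinct weights have distinct angles under both $F$ and $\Phi$. Part (i) follows from Lemma A.3.

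**Step 3: all weights.** Let $z_p$ be the critical value, and put $f_p(\theta)=P\{M([0,\theta])\le z_p\}$. Then $f_p(\theta_\Phi)=1-\gamma$. By Helly's theorem, pass to a subsequence on which $f_p\to f$ pointwise on $[0,\pi/2]$.

The law of $M(J)$ is invariant under translation of $J$. Placing $r$ separated intervals in $[0,\theta_\Phi]$, Lemma A.3 gives $1-\gamma\le f(\theta_\Phi/(r+1))^r$. Hence $f(\delta)\to1$ as $\delta\downarrow0$.

The union bound gives $0\le f(\theta)-f(\theta+\delta)\le1-f(\delta)$, so $f$ is continuous. Together with Lemma A.3, it also gives
$$|f(\theta+\theta'+\delta)-f(\theta)f(\theta')|\le1-f(\delta).$$
Thus $f(\theta+\theta')=f(\theta)f(\theta')$, which forces $f(\theta)=(1-\gamma)^{\theta/\theta_\Phi}$. The limiting size is $1-f(\theta_F)$. ∎

## C Proofs of useful lemmas

### C.1 Proof of Lemma A.1

By Schur's product theorem, every positive integer Hadamard power of $\Sigma$ has eigenvalues in $[c_0,1/c_0]$. Hermite expansion therefore gives, for every square integrable $g$,
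$$c_0\,p\operatorname{Var}g(\zeta)\le\operatorname{Var}\sum_jg(Z_j)\le c_0^{-1}p\operatorname{Var}g(\zeta).\tag{C.1}$$
Since $p\operatorname{Var}(\zeta^2-\lambda)_+\asymp k$, we obtain $\operatorname{Var}Q\asymp k$. The identity $EQ=\mu^2$ follows from the definitions.

Let $\mathcal N(y)=\#\{j:Z_j^2>y\}$. The convex function $ky+\sum_j(Z_j^2-y)_+$ has derivative $k-\mathcal N(y)$ and attains its minimum $\|Z\|^2$ at $Z_{(k)}^2$. Hence
$$0\le Q-\|Z\|^2\le|\mathcal N(\lambda)-k|\,|Z_{(k)}^2-\lambda|.$$
By (C.1), $\operatorname{Var}\mathcal N(y)\le CE\mathcal N(y)$. The hazard rate of $\zeta^2$ is at least $1/2$. Chebyshev's inequality thus bounds the two factors by $O_P(\sqrt k)$ and $O_P(k^{-1/2})$. This proves the expansion, and Gaussian concentration gives $E\|Z\|\sim\mu$.

For $\Sigma=I$, normality follows from Lyapunov's theorem. For $k\ge\log^4p$, modify $y\mapsto y_+$ on $[0,\varepsilon]$ so that it is $C^2$, with first two derivatives bounded by $C$ and $C/\varepsilon$. By (C.1), the resulting change in $Q$ has variance at most $C\varepsilon^2k$. For the modified sum, $E|\nabla f|_2^4\le C(k\ell)^2$ and $\|\nabla^2f\|_{\rm op}\le C\ell/\varepsilon$. The bound in (F3) is $C\ell^{3/2}/(\varepsilon\sqrt k)\to0$. Now let $\varepsilon\to0$. ∎

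### C.2 Proof of Lemma A.2

Let $Z'$ be an independent copy of $Z$, and put $Z^\theta=Z\cos\theta+Z'\sin\theta$. The pair $(Z_0,Z_x)$ has the law of $(Z^0,Z^\phi)$, where $\phi=\arccos e^{-|x|}\le\sqrt{2|x|}$.

The derivative of $Z^\theta$ is $N(0,\Sigma)$ and independent of $Z^\theta$. Since the norm is 1-Lipschitz, integrating its derivative in $\theta$ and applying Jensen's inequality gives
$$E\exp\{t(\|Z_x\|-\|Z_0\|)\}\le e^{Ct^2|x|}.$$
Stationarity and chaining prove (a).

On an interval of length $h$, the largest norm of an increment of $W$ has mean at most $C\sqrt{hd}$ by Doob's inequality, and is sub-Gaussian about its mean at scale $C\sqrt h$. A union bound proves (b). Part (c) holds on each fixed finite grid by Lemma A.1, and (b) makes it uniform. ∎

### C.3 Proof of Lemma A.3

Write $\mathrm{pl}$ for a quantity bounded by a fixed power of $\log p$. By (F2) and Lemma A.2(b), we may restrict $t$ and $\theta$ to grids of mesh $\log^{-14}p$. Let $Z_{j,t,\theta}$ be the standardized coordinates on these grids. Put $b=(1-\delta)\sqrt{2\log p}$ for a small fixed $\delta>0$.

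By (C.1) and a union bound, with probability tending to one the $k$ largest absolute coordinates lie in $[b+1,2b]$ at every grid point. Choose an even $C^2$ function $\chi$, nondecreasing on $[0,\infty)$, that vanishes on $[0,b]$, equals $z^2$ on $[b+1,2b]$, and has first two derivatives bounded by $\mathrm{pl}$. We may then replace $M(J_a)^2$ by
$$\max_{t,\ \theta\in J_a,\ |\mathcal S|=k}\ t(1-t)\sum_{j\in\mathcal S}\chi(Z_{j,t,\theta}).$$

Replace this maximum by its log-sum-exp approximation at inverse temperature $\log^7p$. Replace each indicator by a smooth step of width $1/\log p$. By (F2), it suffices to compare expectations of the resulting product $\Psi$. A mixed second derivative of $\Psi$ in two distinct variables is bounded by $\mathrm{pl}$, and vanishes unless both variables exceed $b$ in absolute value.

Interpolate to the field in which different pairs $(a,j)$ are independent. A correlation that changes, between coordinates $i$ and $j$, is at most $r_{ij}=\min(|\Sigma_{ij}|,r_*)$ in absolute value, for a constant $r_*<1$. This uses Assumption A when $i\ne j$, and the separation of the intervals when $i=j$. The Gaussian interpolation formula bounds the change in $E\Psi$ by
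$$\mathrm{pl}\sum_{i,j}r_{ij}\exp\{-b^2/(1+r_{ij})\}.$$

Each row of $\Sigma$ has bounded Euclidean norm. It therefore has boundedly many entries above $0.1$ in absolute value, and absolute sum at most $C\sqrt p$. The last display is at most
$$\mathrm{pl}\,\big\{p^{1-2(1-\delta)^2/(1+r_*)}+p^{3/2-2(1-\delta)^2/1.1}\big\},$$
which tends to zero for sufficiently small $\delta$. ∎

### C.4 Proof of Lemma A.4

Let $M_0$, $M_\delta$ and $M_\pm$ be the maxima with coefficients $0$, $\delta_i$ and $\pm\varepsilon$ on $V_2$. Let $y$ be a $k$-sparse unit vector attaining $M_0$. It is independent of $V_2$, so $E|y^\top V_2|\le C$.

Both $M_\delta$ and $M_\pm$ are at least $M_0-\varepsilon|y^\top V_2|$. Convexity of the norm gives $M_\delta\le\max(M_+,M_-)$.

The vectors $V_1\pm\varepsilon V_2$ have the law of $\sqrt{1+\varepsilon^2/v}\,V_1$. The triangle inequality thus gives $EM_\pm\le EM_0+C\varepsilon^2\mu$. Together with the lower bound, this yields $E(M_\pm-M_0)_+\le C(\varepsilon^2\mu+\varepsilon)$, and the lemma follows. ∎

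### C.5 Proof of Lemma A.5

If no partial sum lies in $[u,u+g]$, the term that crosses $u$ exceeds $g$. Fix a term of size $x>g$. Order the other terms uniformly, and insert this one at one of $n$ equally likely positions. It crosses $u$ with probability $E\mathcal N/n$, where $\mathcal N$ counts the partial sums of the other terms in $[u-x,u)$.

At each such partial sum, the unused terms of size at most $g$ have total mass at least $1/4-\omega\ge1/8$. The next term, truncated at $x$, therefore has conditional mean at least $1/(8n)$. The truncated terms following these partial sums add up to at most $2x$. Hence $E\mathcal N\le16nx$. Summing over all terms larger than $g$ gives the bound $16\omega$. ∎
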